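\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Cutting a Cake for Groups: \\ A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Hungry players with closed preference sets can always be split into groups of prescribed sizes, with one contiguous piece of a cake for each group, so that nobody envies another group. We give a short proof of this known theorem from Brouwer's fixed point theorem and the pigeonhole principle. The proof uses no triangulation and no matching theorem, and it yields the classical theorem for individual players without assuming it.
\end{abstract}

\section{Introduction.}

Twenty-four visitors arrive at an observatory whose dome holds eight people. The astronomer must split the night into three sessions and invite eight visitors to each. Some have come for Saturn and others for the Moon, so they disagree about which hours matter. Can she arrange the night so that no visitor would rather attend a different session?

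She can, provided that nobody wants a session of length zero and that preferences are preserved under limits. This is the group cake-cutting theorem of Segal-Halevi and Suksompong~\cite{SS21}. The purpose of this note is to prove it more simply.

The idea is to hand each visitor a digital watch that shows only whole minutes, with no two watches ticking at the same instant. Given a schedule, the visitors read the two changeover times on their own watches and vote for a session. A small enough change in the schedule now affects at most two votes, one for each changeover. Among the other 22 votes, some session has at least eight. As we shall see, this count is all that Brouwer's theorem needs to produce a schedule in which \emph{every} session has eight votes. Taking ever finer watches then finishes the proof.

\section{Cake Cutting.}

We use the model of~\cite{SS21}, and write $[m]$ for $\{1,\dots,m\}$. The cake is the interval $[0,1]$. A \emph{partition} into $m$ contiguous pieces is recorded by listing their lengths from left to right, so the partitions form the simplex
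\[
\Delta=\{\mathbf{x}\in\mathbb{R}^m : x_1,\dots,x_m\geq 0,\ x_1+\dots+x_m=1\}.
\]
Open sets and neighborhoods are taken relative to $\Delta$. At each partition, each of $n$ players \emph{prefers} one or more of the pieces. The choice may depend on the whole partition and is subject to just two conditions.
\begin{enumerate}
\item \emph{Hungry players.} If a player prefers piece $j$ at $\mathbf{x}$, then $x_j>0$.
\item \emph{Closed preference sets.} For each player and each $j\in[m]$, the partitions at which the player prefers piece $j$ form a closed subset of $\Delta$.
\end{enumerate}

The classical existence theorem concerns the case $m=n$.

\begin{theorem}[\cite{Stromquist,Su,Woodall}]
\label{thm:individual}
If $n$ players are hungry and have closed preference sets, then some partition into $n$ contiguous pieces allows them to receive distinct preferred pieces.
\end{theorem}

Stromquist~\cite{Stromquist} proved this by studying open covers of the simplex. The proof of Simmons, presented by Su~\cite{Su}, applies Sperner's lemma to a triangulation whose vertices have been suitably shared out among the players. We will not use Theorem~\ref{thm:individual}.

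\section{Our Proof.}

Here is the group theorem in full. Theorem~\ref{thm:individual} is the case in which every group has one member.

\begin{theorem}[\cite{AS,SS21}]
\label{thm:groups}
Let $k_1,\dots,k_m$ be positive integers with sum $n$, and suppose that $n$ players are hungry and have closed preference sets. Then there are a partition $\mathbf{x}\in\Delta$ and a division of the players into groups $G_1,\dots,G_m$ such that, for each $j\in[m]$, the group $G_j$ has $k_j$ members, all of whom prefer piece $j$ at $\mathbf{x}$.
\end{theorem}

Several routes to this statement are known. Segal-Halevi and Suksompong~\cite{SS21} build auxiliary preferences over partitions into $n$ pieces, verify both conditions for them, and invoke Theorem~\ref{thm:individual}. They also mention a route through a generalized Sperner lemma in the style of Meunier and Su~\cite{MS}. The statement appears earlier in work of Azrieli and Shmaya~\cite[Proposition~1]{AS}, who transform it into a rent division problem and solve that with Shapley's K-K-M-S theorem and Hall's marriage theorem. A further method, due to Gale~\cite{Gale}, averages the players' preferences, obtains a fractional assignment by topology, and makes it integral by a matching or flow argument. Asada et al.~\cite{Asada} apply it to cakes, and Igarashi and Meunier~\cite{IM} to groups. Our proof needs neither a reduction to another division problem nor a matching step: the groups are read off from a vote.

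It is tempting just to let each player vote for her leftmost preferred piece, and to seek a partition at which each piece $j$ has $k_j$ votes. There may be none, since players with identical preferences always vote as a bloc. The watches prevent this. With two pieces, for instance, as the cut slides from $0$ to $1$ the number of votes for the left piece goes from $0$ to $n$. If votes can change only one at a time, this number must pass through $k_1$.

The closest precedent for our argument is Stromquist's original proof of Theorem~\ref{thm:individual}. He considers, for each $j$, the open set where some player prefers only piece $j$. When these sets fail to cover the simplex, he approximates the preferences on grids shifted by a different irrational number for each player. Thus the open cover, the shifted grids, and the final limit are his ideas. (Staggered grids are also familiar from Kolmogorov's superposition theorem~\cite{Kolmogorov}.) What we add is a pigeonhole count that handles all group sizes at once, and an explicit rounding of the cuts that keeps empty pieces empty.

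The only topology we need is the following standard form of the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM}. For completeness, we derive it from Brouwer's theorem, which says that every continuous map from $\Delta$ to itself has a fixed point.

\begin{lemma}
\label{lem:kkm}
Let $m\geq2$. If open sets $U_1,\dots,U_m$ cover $\Delta$, and $x_j>0$ whenever $\mathbf{x}\in U_j$, then these sets have a common point.
\end{lemma}

\begin{proof}
Let $d_j(\mathbf{x})$ be the distance from $\mathbf{x}$ to $\Delta\setminus U_j$ in the maximum norm, and let $\bar d$ be the average of $d_1,\dots,d_m$. Each $d_j$ is continuous and is positive exactly on $U_j$. Moving all of $x_j$ to another coordinate gives a point outside $U_j$, so $d_j(\mathbf{x})\leq x_j$. Hence $\mathbf{x}\mapsto\bigl(x_j-d_j(\mathbf{x})+\bar d(\mathbf{x})\bigr)_{j\in[m]}$ maps $\Delta$ to itself. At a fixed point all the $d_j$ are equal. One of them is positive because the sets cover $\Delta$, so all of them are.
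\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
The case $m=1$ is trivial, so let $m\geq 2$. Fix a positive integer $N$, and let player $i\in[n]$ read each point $t\in[0,1]$ as
\[
r_i(t)=\frac1N\left\lfloor Nt+\frac{i}{n+1}\right\rfloor .
\]
This step function is nondecreasing, fixes $0$ and $1$, and moves each point by less than $1/N$. It jumps only where $Nt+i/(n+1)$ is an integer, so no two players' functions jump at the same point.

Given a partition $\mathbf{x}$, player $i$ applies $r_i$ to its $m-1$ cuts $x_1+\dots+x_\ell$, where $\ell\in[m-1]$. She obtains a new partition, her \emph{view} of $\mathbf{x}$, and \emph{votes} for the least $j$ such that she prefers piece $j$ in her view. Call her vote \emph{firm} at $\mathbf{x}$ if it is constant on an open neighborhood of $\mathbf{x}$, and put
\[
U_j=\{\mathbf{x}\in\Delta : \text{piece $j$ has at least $k_j$ firm votes at }\mathbf{x}\}.
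\]
These sets satisfy the hypotheses of Lemma~\ref{lem:kkm}.
\begin{itemize}
\item They are open, since a firm vote remains firm and unchanged nearby.
\item If $x_j=0$, then piece $j$ is empty in every view and gets no votes, so $\mathbf{x}\notin U_j$.
\item They cover $\Delta$. Indeed, player $i$'s view is constant near $\mathbf{x}$ unless a cut of $\mathbf{x}$ lies at a jump of $r_i$. Each of the $m-1$ cuts does so for at most one player, so at least $n-m+1$ votes are firm. As $\sum_j(k_j-1)=n-m$, some piece $j$ has at least $k_j$ of them.
\end{itemize}
Hence there is a partition $\mathbf{x}^N$ at which every piece $j$ has at least $k_j$ votes. There are only $n$ votes in all, so the voters for piece $j$ form a group of size exactly $k_j$.

Now let $N\to\infty$. Since there are finitely many groupings and $\Delta$ is compact, along some subsequence the groups $G_1,\dots,G_m$ stay the same and $\mathbf{x}^N$ converges to a partition $\mathbf{x}$. Each player's views of $\mathbf{x}^N$ converge to $\mathbf{x}$ as well. A member of $G_j$ prefers piece $j$ in all of these views, and therefore, by closedness, at $\mathbf{x}$.
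\end{proof}

\section{Concluding Remarks.}

The appeal to Brouwer's theorem is not excessive, because, as is well known, even Theorem~\ref{thm:individual} implies it. Suppose that a continuous map $f\colon\Delta\to\Delta$ has no fixed point, and let $m$ players all prefer the pieces $j$ that maximize $x_j-f_j(\mathbf{x})$. These differences sum to zero and never all vanish, so their maximum is positive. The players are thus hungry, and their preference sets are closed. Yet at a partition where every piece is preferred, the differences are equal and hence all zero, a contradiction.

Closedness entered the proof of Theorem~\ref{thm:groups} only in its last sentence. For hungry players with otherwise arbitrary preferences, the argument still gives, for every $N$, a partition and groups of the prescribed sizes in which each player prefers her group's piece after she moves each cut by less than $1/N$.

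For two groups, such an approximate solution can be found by bisection. Consider the cuts $s/(N(n+1))$ for $s=0,1,\dots,N(n+1)$. Player $i$ reads the $s$th of these as $\lfloor (s+i)/(n+1)\rfloor/N$, so increasing $s$ by one changes at most one vote. The left piece has no votes at the first cut and $n$ votes at the last. After at most $\lceil\log_2(N(n+1))\rceil$ ballots, bisection finds consecutive cuts at which it has fewer than $k_1$ votes and at least $k_1$ votes, respectively. At the second of these it has exactly $k_1$. In contrast, when both groups have at least two members, no finite protocol using the evaluation and indifference-point queries of~\cite{SS23} can always find an exact solution~\cite[Theorem~3]{SS23}.

\begin{thebibliography}{99}

\bibitem{Asada}
Asada, M., Frick, F., Pisharody, V., Polevy, M., Stoner, D., Tsang, L. H., Wellner, Z. (2018). Fair division and generalizations of Sperner- and KKM-type results. \emph{SIAM J. Discrete Math.} 32(1): 591--610.

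\bibitem{AS}
Azrieli, Y., Shmaya, E. (2014). Rental harmony with roommates. \emph{J. Econom. Theory.} 153: 128--137. Numbering as in arXiv:1406.6672.

\bibitem{Gale}
Gale, D. (1984). Equilibrium in a discrete exchange economy with money. \emph{Internat. J. Game Theory.} 13(1): 61--64.

\bibitem{IM}
Igarashi, A., Meunier, F. (2021). Envy-free division of multi-layered cakes. arXiv:2106.02262.

\bibitem{KKM}
Knaster, B., Kuratowski, C., Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fund. Math.} 14: 132--137.

\bibitem{Kolmogorov}
Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR.} 114: 953--956.

\bibitem{MS}
Meunier, F., Su, F. E. (2019). Multilabeled versions of Sperner's and Fan's lemmas and applications. \emph{SIAM J. Appl. Algebra Geom.} 3(3): 391--411.

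\bibitem{SS21}
Segal-Halevi, E., Suksompong, W. (2021). How to cut a cake fairly: A generalization to groups. \emph{Amer. Math. Monthly.} 128(1): 79--83. arXiv:2001.03327.

\bibitem{SS23}
Segal-Halevi, E., Suksompong, W. (2023). Cutting a cake fairly for groups revisited. \emph{Amer. Math. Monthly.} 130(3): 203--213. arXiv:2301.09061.

\bibitem{Stromquist}
Stromquist, W. (1980). How to cut a cake fairly. \emph{Amer. Math. Monthly.} 87(8): 640--644.

\bibitem{Su}
Su, F. E. (1999). Rental harmony: Sperner's lemma in fair division. \emph{Amer. Math. Monthly.} 106(10): 930--942.

\bibitem{Woodall}
Woodall, D. R. (1980). Dividing a cake fairly. \emph{J. Math. Anal. Appl.} 78(1): 233--247.

\end{thebibliography}

\end{document}
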